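\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\title{In-Context Learning for Attention Regression:\\ Both Versions from One Inequality via a Midpoint Trick}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to study in-context learning in large language models is to express a change of weights and a change of context in the same form, as a shift of a regression target. Gao, Song and Xie \cite{gsx23} did this for two attention regression problems:
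\begin{itemize}
    \item the normalized version, with loss $\| D(X)^{-1} \exp(A_1 X A_2^\top) - B \|_F^2$,
    \item the rescaled version, with loss $\| \exp(A_1 X A_2^\top) - D(X) B \|_F^2$.
\end{itemize}
For $n$ tokens and norms bounded by $R$, their main result bounds the shift by $M = \exp(O(R^2 + \log n))$ times the size of the change.

We derive this result, for both versions and both kinds of change, from one inequality with a three-step proof. The inequality contains a free vector. Choosing it to be the target gives the rescaled version, and choosing it to be the midpoint of the old and new softmax vectors gives the normalized version. No Jacobian and no lower bound on a normalizer is needed. Under the original hypotheses the proof gives $M = 2.02 \sqrt{n} R$.
\end{abstract}

\section{Introduction}

Large language models built on the Transformer \cite{vsp+17} can pick up a task from examples in the prompt while their weights stay fixed \cite{bmr+20}. A proposed explanation of this in-context learning is that transforming the context acts like a training step on the weights \cite{onr+22}. Gao, Song and Xie \cite{gsx23} compare the two operations for a full attention matrix, and show that each amounts to a bounded shift of a regression target. This paper gives a short proof of their result. We first recall the setting.

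\paragraph{The matrix formulation.}
Softmax regression \cite{dls23,lsx+23} and its rescaled variant \cite{gsy23} fit a single row of attention. The following problems fit all $n$ rows together.

\begin{definition}[Attention regression, \cite{gsx23}]\label{def:matrix}
Fix $A_1, A_2 \in \R^{n \times d}$ and $B \in \R^{n \times n}$. For $X \in \R^{d \times d}$ put $D(X) := \diag(\exp(A_1 X A_2^\top) {\bf 1}_n)$, with $\exp$ taken entrywise. The loss to be minimized over $X$ is
\begin{itemize}
    \item Normalized version: $\| D(X)^{-1} \exp(A_1 X A_2^\top) - B \|_F^2$.
    \item Rescaled version: $\| \exp(A_1 X A_2^\top) - D(X) B \|_F^2$.
\end{itemize}
\end{definition}

\paragraph{The vector formulation.}
Let $\vect$ list the entries of a matrix row by row, and set $\A = A_1 \otimes A_2$, $x = \vect(X)$ and $b = \vect(B)$. Since $(A_1 X A_2^\top)_{j,i} = \sum_{k,l} (A_1)_{j,k} (A_2)_{i,l} X_{k,l}$, we have $\vect(A_1 X A_2^\top) = \A x$. We call $z = \A x \in \R^{n^2}$ the \emph{scores}. They form $n$ consecutive blocks $z_{[1]}, \dots, z_{[n]} \in \R^n$, one for each row. The two losses are the squared $\ell_2$ norms of the following vectors.

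\begin{definition}[Residuals]\label{def:residual}
For $z, b \in \R^{n^2}$, let $D(z) \in \R^{n^2 \times n^2}$ be the diagonal matrix that multiplies block $j$ by $\langle \exp(z_{[j]}), {\bf 1}_n \rangle$. The residual $r(z,b)$ is
\begin{itemize}
    \item Normalized version: $r(z,b) := D(z)^{-1} \exp(z) - b$.
    \item Rescaled version: $r(z,b) := \exp(z) - D(z) b$.
\end{itemize}
\end{definition}

From here on, $\A$ may be any matrix in $\R^{n^2 \times d^2}$, and $\A_{[j]} \in \R^{n \times d^2}$ is its $j$-th block of rows.

\paragraph{Turning an update into a new target.}
Instead of updating the scores, we may keep them and move the target.

\begin{definition}[Shifted target]\label{def:shift}
An update replaces the scores $z$ by $z'$ in one of two ways:
\begin{itemize}
    \item Weight update: $z = \A x_t$ and $z' = \A x_{t+1}$.
    \item Data update: $z = \A_t x$ and $z' = \A_{t+1} x$.
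\end{itemize}
The shifted target is the vector $b'$ with $r(z,b') = r(z',b)$. We denote it by $\wt{b}$ for a weight update and by $\wh{b}$ for a data update.
\end{definition}

Because $D(z)$ is invertible, $b'$ exists and is unique. The loss of the new scores against $b$ equals the loss of the old scores against $b'$, which is the property required in \cite[Definitions 13.1, 13.3, 14.1 and 14.3]{gsx23}. The proofs there also meet this requirement by equating residuals, so we bound the same vector.

\section{Our Results}\label{sec:results}

We state the two versions with explicit constants, and then check that they contain the main result of \cite{gsx23}.

\subsection{Normalized Version}

\begin{theorem}[Target shift, normalized version]\label{thm:normalized}
For the normalized residual and any $b \in \R^{n^2}$, the following hold.
\begin{itemize}
    \item {\bf Part 1.} For a weight update with $\max_{j \in [n]} \| \A_{[j]} \| \leq R$,
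    \begin{align*}
        \| \wt{b} - b \|_2 \leq 2 \sqrt{n} R \cdot \| x_{t+1} - x_t \|_2 .
    \end{align*}
    \item {\bf Part 2.} For a data update with $\| x \|_2 \leq R$,
    \begin{align*}
        \| \wh{b} - b \|_2 \leq 2 R \cdot \| \A_{t+1} - \A_t \| .
    \end{align*}
\end{itemize}
\end{theorem}

\subsection{Rescaled Version}

\begin{theorem}[Target shift, rescaled version]\label{thm:rescaled}
Suppose that $\max_{j \in [n]} \| b_{[j]} \|_2 \leq 1$, and let $\eta := \| z' - z \|_\infty$. For the rescaled residual, the following hold.
\begin{itemize}
    \item {\bf Part 1.} For a weight update with $\max_{j \in [n]} \| \A_{[j]} \| \leq R$,
    \begin{align*}
        \| \wt{b} - b \|_2 \leq (1 + e^{\eta}) \sqrt{n} R \cdot \| x_{t+1} - x_t \|_2 .
    \end{align*}
    \item {\bf Part 2.} For a data update with $\| x \|_2 \leq R$,
    \begin{align*}
        \| \wh{b} - b \|_2 \leq (1 + e^{\eta}) R \cdot \| \A_{t+1} - \A_t \| .
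    \end{align*}
\end{itemize}
\end{theorem}

\subsection{Recovering the Original Statements}

Theorems 2.1 and 2.2 of \cite{gsx23}, restated there as Theorems 14.5 and 13.5, assert these four inequalities with the factor $M = \exp(O(R^2 + \log n))$. They assume that $R \geq 4$, that the weights and the blocks of the data have norm at most $R$, that $\max_j \| b_{[j]} \|_2 \leq 1$, and that $\eta < 0.01$. Since $1 + e^{0.01} < 2.02$, each of our four factors is then at most
\begin{align*}
    2.02 \sqrt{n} R \leq \exp(R^2 + \log n).
\end{align*}

For data updates, \cite{gsx23} writes the condition $\eta < 0.01$ only in the supporting lemmas (Lemmas 7.8, 7.11 and 7.14). Our theorems cover the original claim without this condition too. Theorem~\ref{thm:normalized} does not involve $\eta$. In Theorem~\ref{thm:rescaled}, the norm bounds on $x$ and on the blocks of $\A_t$ and $\A_{t+1}$ put every score in $[-R^2, R^2]$, so the factor in Part 2 is at most $(1 + e^{2R^2}) R = \exp(O(R^2))$.

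The supplementary gradient estimates of \cite[Corollary 2.3]{gsx23} play no part in those theorems, and we do not treat them.

\paragraph{Roadmap.}
Section~\ref{sec:related} compares our argument with earlier ones. Section~\ref{sec:preli} fixes notation and records two elementary facts. Section~\ref{sec:lipschitz} proves the key inequality. Sections~\ref{sec:rescaled} and~\ref{sec:normalized} apply it to the rescaled and normalized versions. The proofs use no cited result.

\section{Related Work}\label{sec:related}

\paragraph{In-Context Learning.}
For linear regression, \cite{onr+22} reads a gradient step as a change of targets. \cite{lsx+23} carries this view to one softmax row, \cite{gsy23} to one rescaled row, and \cite{gsx23} to the whole attention matrix. The proof in \cite{gsx23} bounds the exponentials from above and the normalizers from below. It then chains Lipschitz estimates for six functions: the exponential, the normalizer, its inverse, the softmax and the two residuals. The chain is built once for the weights and again for the data. For weight updates, the resulting factors are $4 n^2 R e^{4R^2}$ (normalized) and $4 n^{1.5} R e^{2R^2}$ (rescaled). We know of no other written proof covering both versions.

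\paragraph{Stability of Softmax.}
It is well known that softmax has a Lipschitz constant independent of the dimension. Bounding the Jacobian along a segment gives the constant $1$ in $\ell_2$ \cite{gp17}, the constant $2$ from $\ell_\infty$ to $\ell_1$ \cite{egkz22}, and the sharp constant $1/2$ in $\ell_2$ \cite{ahj+22} and in every $\ell_p$ \cite{n25}. Any of these implies Theorem~\ref{thm:normalized}, and the sharp bound replaces its $2$ by $1/2$. So we claim no novelty for that estimate itself.

A second known route tracks relative errors, so that the size of the normalizer cancels. It appears in nonlinear filtering \cite{az97} (see \cite[Section 3]{cf23}), in the exponential mechanism \cite{mt07}, and for attention in \cite[Sections 3.5 and 3.6]{as23}. We borrow this idea. In its usual form it gives a bound such as $e^{2\eta} - 1$, which must still be made linear by a small-step assumption or a case distinction.

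A bound on softmax alone does not give the rescaled theorem. Adding a constant to all scores leaves softmax unchanged, but in general it moves the rescaled target. We therefore go in the other direction, and obtain the softmax bound as a special case of the rescaled one.

\paragraph{Origin of the Ingredients.}
The first step of Lemma~\ref{lem:key} is the triangle inequality used for the rescaled residual in \cite{gsy23,gsx23}. Fact~\ref{fac:trapezoid} is the classical inequality between the logarithmic and arithmetic means. Our contribution is to combine them in $\ell_1$, which produces the sum of the two normalizers, and to observe that the midpoint target cancels this sum exactly. This removes the separate analysis of softmax.

\section{Preliminary}\label{sec:preli}

\subsection{Notations}

We write $[n] = \{1, \dots, n\}$, and ${\bf 1}_n$ is the all-ones vector. Vector norms are $\| \cdot \|_1$, $\| \cdot \|_2$ and $\| \cdot \|_\infty$, and they satisfy $\| v \|_\infty \leq \| v \|_2 \leq \| v \|_1$. For a matrix, $\| \cdot \|$ is the spectral norm. The subscript $[j]$ selects the entries or rows numbered $(j-1)n+1, \dots, jn$.

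\subsection{Facts}

\begin{fact}[Trapezoid bound]\label{fac:trapezoid}
For all $s, s' \in \R$, we have $2 | e^{s'} - e^{s} | \leq (e^{s} + e^{s'}) \cdot | s' - s |$.
\end{fact}
\begin{proof}
The area under the graph of $\exp$ between $s$ and $s'$ is $| e^{s'} - e^{s} |$. By convexity, it is at most the area under the chord.
\end{proof}

\begin{fact}[Change of the scores]\label{fac:scores}
Let $z, z'$ be as in Definition~\ref{def:shift}.
\begin{itemize}
    \item {\bf Part 1.} For a weight update with $\max_{j} \| \A_{[j]} \| \leq R$, we have $\| z' - z \|_2 \leq \sqrt{n} R \cdot \| x_{t+1} - x_t \|_2$.
    \item {\bf Part 2.} For a data update with $\| x \|_2 \leq R$, we have $\| z' - z \|_2 \leq R \cdot \| \A_{t+1} - \A_t \|$.
\end{itemize}
\end{fact}
\begin{proof}
In Part 1, $z' - z$ has $n$ blocks $\A_{[j]} (x_{t+1} - x_t)$, each of norm at most $R \| x_{t+1} - x_t \|_2$. In Part 2, $z' - z = (\A_{t+1} - \A_t) x$.
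\end{proof}

\section{Lipschitz Bound for One Block}\label{sec:lipschitz}

Both theorems rest on the following inequality.

\begin{lemma}\label{lem:key}
Suppose that
\begin{itemize}
    \item $y, y' \in \R^n$, with $u := \exp(y)$ and $u' := \exp(y')$,
    \item $\alpha := \langle u, {\bf 1}_n \rangle$ and $\alpha' := \langle u', {\bf 1}_n \rangle$,
    \item $w \in \R^n$ satisfies $\| w \|_2 \leq 1$.
\end{itemize}
Then
\begin{align*}
    \| (u' - \alpha' w) - (u - \alpha w) \|_2 \leq (\alpha + \alpha') \cdot \| y' - y \|_2 .
\end{align*}
\end{lemma}
\begin{proof}
We have
\begin{align*}
    \| (u' - \alpha' w) - (u - \alpha w) \|_2
    \leq & ~ \| u' - u \|_2 + | \alpha' - \alpha | \\
    \leq & ~ \sum_{i=1}^n 2 | u'_i - u_i | \\
    \leq & ~ (\alpha + \alpha') \cdot \| y' - y \|_2 .
\end{align*}
The first step is the triangle inequality with $\| w \|_2 \leq 1$. The second holds because each of the two terms is at most $\| u' - u \|_1$. The third sums the bounds $2 | u'_i - u_i | \leq (u_i + u'_i) \| y' - y \|_2$ given by Fact~\ref{fac:trapezoid}.
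\end{proof}

\section{In-Context Learning for the Rescaled Version}\label{sec:rescaled}

Here we take $w$ to be the target.

\begin{proof}[Proof of Theorem~\ref{thm:rescaled}]
Fix $j \in [n]$, and use the notation of Lemma~\ref{lem:key} with $y = z_{[j]}$, $y' = z'_{[j]}$ and $w = b_{[j]}$. Block $j$ of the equation $r(z,b') = r(z',b)$ reads $u - \alpha b'_{[j]} = u' - \alpha' w$. Hence
\begin{align*}
    (u' - \alpha' w) - (u - \alpha w) = \alpha \cdot ( b_{[j]} - b'_{[j]} ).
\end{align*}
Since $u'_i \leq e^{\eta} u_i$ for every $i$, we have $\alpha' \leq e^{\eta} \alpha$. Dividing the inequality of Lemma~\ref{lem:key} by $\alpha$ therefore gives
\begin{align*}
    \| b'_{[j]} - b_{[j]} \|_2 \leq (1 + e^{\eta}) \cdot \| z'_{[j]} - z_{[j]} \|_2 .
\end{align*}
Squaring and summing over $j$ yields $\| b' - b \|_2 \leq (1 + e^{\eta}) \| z' - z \|_2$. Both parts now follow from Fact~\ref{fac:scores}.
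\end{proof}

\section{In-Context Learning for the Normalized Version}\label{sec:normalized}

Here we take $w$ to be the midpoint of the two softmax vectors.

\begin{proof}[Proof of Theorem~\ref{thm:normalized}]
Fix $j \in [n]$, and use the notation of Lemma~\ref{lem:key} with $y = z_{[j]}$ and $y' = z'_{[j]}$. Put $f := u / \alpha$, $f' := u' / \alpha'$ and $w := (f + f')/2$. Then $w$ is a probability vector, so $\| w \|_2 \leq 1$, and
\begin{align*}
    (u' - \alpha' w) - (u - \alpha w) = \alpha' (f' - w) + \alpha (w - f) = \frac{\alpha + \alpha'}{2} \cdot (f' - f).
\end{align*}
Block $j$ of the equation $r(z,b') = r(z',b)$ says that $f' - f = b_{[j]} - b'_{[j]}$. The factor $\alpha + \alpha'$ cancels in Lemma~\ref{lem:key}, which leaves
\begin{align*}
    \| b'_{[j]} - b_{[j]} \|_2 \leq 2 \cdot \| z'_{[j]} - z_{[j]} \|_2 .
\end{align*}
Squaring and summing over $j$ yields $\| b' - b \|_2 \leq 2 \| z' - z \|_2$. Both parts now follow from Fact~\ref{fac:scores}.
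\end{proof}

\end{document}
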